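# Can policy gradients be estimated before the system can be identified?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear quadratic regulator when the number of samples $n$ may be far smaller than the state dimension $d$. With no sparsity or low-rank assumption, a partial derivative of the cost has minimax estimation error $n^{-1/2}+\sqrt d/n$, up to logarithms. About $\sqrt d$ samples are also necessary and sufficient to learn the best controller that uses a fixed number of sensors. Deciding whether the gradient vanishes takes $d^{2/3}$ samples with frequent resets and $d^{3/4}$ along one trajectory. An entry of the natural gradient cannot be estimated consistently from $d^\alpha$ samples for any $\alpha<1$, and we find its exact limiting error. All lower bounds allow adaptive experiments.

## 1 Introduction

A common argument for policy gradient methods is that they can improve a controller for a plant too large to model. The theory of the linear quadratic regulator (LQR) has given this argument little support. Identifying a system with $d$ states takes order $d$ samples, and the known guarantees for gradient estimators ask for at least as many.

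Ziemann, Tsiamis, Sandberg and Matni [1] treat the gradient itself as the object to be estimated. They bound its minimax error over all estimators and all experiments of bounded energy, and show that it is large for ill-conditioned systems. In their examples the dimension matters because it worsens the conditioning. We ask what the dimension does by itself. If a system is well conditioned but has far more states than we have samples, what can still be learned about its policy gradient?

**Problem Formulation.** Consider the single-input system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^d$ and i.i.d. noise $w_t\sim N(0,\Sigma_W)$. The triple $S=(A,B,\Sigma_W)$ is unknown. The cost $J$ of a controller is the long-run average of $\mathbf E[\|x_t\|^2+u_t^2]$. The learner is given a gain $K$. We write
$$A_K=A+BK,\qquad \Gamma=\sum_{t\ge0}A_K^t\Sigma_W(A_K^\top)^t,\qquad g=\tfrac12\nabla_KJ^\top,\qquad \nu=\Gamma^{-1}g .$$
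Thus $g$ is the policy gradient and $\nu$ is the natural gradient, up to a factor of two.

We use the experiment model of [1]. The learner observes $N$ trajectories of length $T$, for a total of $n=NT$ steps. It may choose its inputs adaptively and at random, as long as their expected total energy is at most $\beta n$.

To exclude ill-conditioning, fix $L\ge4$, $\rho\in[1/2,1)$ and $\kappa\ge4$. Let $\mathcal C$ be the class of pairs $(S,K)$ with
$$\|K\|\le L,\quad \|B\|\le L,\quad \|A_K^t\|\le L\rho^t\ \ (t\ge0),\quad \Sigma_W\succeq I,\quad \Gamma\preceq\kappa I .$$
Fix also $\beta\ge\kappa L^2+(1+L^3/(1-\rho))^2$, which is enough to run $K$ and add unit impulses. The minimax error of a functional $\phi$ is
$$\mathfrak M(\phi)=\inf\ \sup_{(S,K)\in\mathcal C}\mathbf E\|\hat\phi-\phi(S,K)\|,$$
where the infimum is over experiments and estimators.

### 1.1 Related Work

Convergence of policy gradient methods for LQR was established in [2], and sample bounds were refined in [3, 4, 5]. The variance of particular estimators is studied in [6, 7, 8]. Tu and Recht [6] find that the standard estimator is worse than system identification by factors of the dimension. The lower bounds of [1] compare two systems and decay as $n^{-1/2}$. The sharp bounds for learning controllers in [9, 10, 11] apply after a burn-in period. Guarantees that avoid the ambient dimension are known under extra structure, such as a decaying noise spectrum [12] or sparsity [13]. We know of no earlier gradient estimator shown to be consistent for $n=o(d)$ without such structure.

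Our estimator multiplies signals from two independent experiments, as iterative feedback tuning does [14]. Its analysis draws on quadratic functional estimation in regression, where the rate $\sqrt d/n$ appears in [15, 16]. Kong and Valiant [17] handle an unknown design covariance by polynomial approximation of its inverse, and [18] applies related ideas to contextual bandits. We borrow that approximation for the upper bound in Theorem 3. Lower bounds for the residual variance under unknown covariance appear in [16, 17]. The duality between moment matching and polynomial approximation is a classical tool for lower bounds [19].

### 1.2 Contribution

We give matching upper and lower bounds for the tasks below. The table shows the sample size needed for a small fixed error, up to logarithms, unless stated otherwise.

| Task | Samples | Result |
|---|---|---|
| Estimate a partial derivative | $d^{1/2}$ | Theorem 1 |
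| Learn the best controller with a fixed number of sensors | $d^{1/2}$ | Theorem 4 |
| Test $g=0$ with short trajectories | $d^{2/3}$ | Theorem 2 |
| Test $g=0$ with one trajectory | $d^{3/4}$ | Theorem 2 |
| Estimate an entry of $\nu$ with vanishing error | $d^{1-o(1)}$ | Theorem 3 |
| Estimate all of $g$ in norm | $d$ | Proposition 1 |

The last row is a standard baseline. The lower bounds of Theorems 1, 2 and 4 hold even if $\Sigma_W=I$ is known.

### 1.3 Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Total variation $d_{\mathsf{TV}}$ takes values in $[0,1]$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $L,\rho,\kappa,\beta$, and $d$ is assumed larger than such a constant. The notation $\tilde O$ also hides powers of $\log(nd)$. We write $a\approx b$ if $a\gtrsim b$ and $a=\tilde O(b)$.

Set $H=\lceil c_0\log(nd)\rceil$ for a large constant $c_0$, so that in particular $\rho^H\le(nd)^{-2}$. **All upper bounds assume $T\ge4H$.** The lower bounds hold for every $T$.

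We use the following fact [20]. For $n\le m$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

**Policy Gradients.** Let $Q_K=I+K^\top K$. Define the impulse response by $\mu_0=0$ and $\mu_j=A_K^{j-1}B$ for $j\ge1$. Put $h_0=K^\top$ and $h_j=Q_K\mu_j$ for $j\ge1$.

**Lemma 1.** *We have $\nu=\sum_{j\ge0}(A_K^\top)^jh_j$ and $g=\sum_{j\ge0}\Gamma(A_K^\top)^jh_j$.*

*Proof of Lemma 1.* By [1, Lemma 2], $g=\Gamma(K^\top+A_K^\top PB)$ with $P=\sum_{j\ge0}(A_K^\top)^jQ_KA_K^j$. Substitute the series. ∎

In particular $\|g\|\lesssim1$ on $\mathcal C$. The matrix $\Gamma(A_K^\top)^j$ is the stationary covariance of $x_t$ and $x_{t+j}$. So the gradient is a product of autocovariances and impulse responses, and both can be estimated by plain averages.

## 2 Policy Gradient Estimation from Few Samples

Most of our hard instances have $K=0$, state $x=(z,s)$, and dynamics
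$$z_{t+1}=w^z_t,\qquad s_{t+1}=Fz_t+bu_t+w^s_t.\tag{1}$$
The two noises are independent, with covariances $\Sigma_z$ and $\Sigma_s$ equal to the identity unless stated otherwise. Here $A^2=0$ and $AB=0$. The optimal input minimizes $u^2+\|Fz_t+bu\|^2$. Hence
$$\Gamma=\operatorname{diag}(\Sigma_z,\ \Sigma_s+F\Sigma_zF^\top),\quad \nu=(F^\top b,0),\quad g=(\Sigma_zF^\top b,0),\quad K_\star=-\frac{\nu^\top}{1+\|b\|^2}.\tag{2}$$

We first record that the whole gradient, measured in norm as in [1], is out of reach when $n\ll d$.

**Proposition 1.** $\mathfrak M(g)\gtrsim\min\{1,\sqrt{d/n}\}$.

*Proof of Proposition 1.* Take $s$ scalar, $b=1$ and $F^\top\in\{\pm a\}^m$, with $m=d-1$ and $a=\frac14\min\{n^{-1/2},m^{-1/2}\}$. Changing one sign gives a KL divergence of at most $2a^2n\le1/8$. By Assouad's lemma [21], any estimator gets at least $3m/8$ signs wrong on average. An estimate with $j$ wrong signs has error at least $a\sqrt j\ge aj/\sqrt m$. ∎

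### 2.1 Partial Derivatives

A method that tunes a few gains needs only a few entries of $g$. The class $\mathcal C$ is rotation invariant, so the first entry $g_1$ represents any fixed direction.

**Theorem 1.** *Let $\sigma=n^{-1/2}+\sqrt d/n$. Then $\mathfrak M(g_1)\approx\min\{1,\sigma\}$.*

**Constructing the Estimator.** Cut each trajectory into blocks of $2H$ steps. In a *passive* block, apply $u=Kx$. In an *impulse* block, do the same but add $1$ to the input at local time $H$. The *record* of a block is $(x_H,\dots,x_{2H})$, in local time.

The first block of each trajectory is passive, is recorded in full, and is set aside for Section 2.2. At least $n/(6H)$ blocks remain. Divide them into a bounded number of groups of $n_0\asymp n/H$ blocks, each group of one type. If there are too few blocks to do this, then $n\lesssim H$ and our upper bounds are trivial.

**Lemma 2.** *This experiment respects the budget. The law of the records is within $O(1/(nd))$, in total variation, of their law if every block started from the zero state.*

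We therefore analyze all estimators as if the blocks started from zero. Final estimates are clipped to the bounded range of their targets, so this changes their risk by $O(1/(nd))$. The records are then independent and Gaussian, with covariance at most $\kappa L^2(1-\rho)^{-2}I$.

Average the records of an impulse group to get $\hat\mu=(\hat\mu_0,\dots,\hat\mu_H)$, and put $\hat h=(K^\top,Q_K\hat\mu_1,\dots,Q_K\hat\mu_H)$. These stacked vectors are unbiased for $(\mu_j)_{j\le H}$ and $(h_j)_{j\le H}$, with covariances of norm $O(1/n_0)$. Let $\hat\Xi$ be the average of $x_H[x_H^\top,\dots,x_{2H}^\top]$ over a passive group. Our estimator is
$$\hat g=\hat\Xi\hat h .$$

**Lemma 3.** *Let $v\in\mathbb R^{d'}$ be random, with $\operatorname{Cov}v\preceq s^2I$.*

*(i) Let $\hat\Xi$ be independent of $v$ and be the average of $n_0$ independent copies of $\xi\zeta^\top$. Suppose $(\xi,\zeta)$ is centered Gaussian with covariance of norm $O(1)$. Then*
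$$\|\operatorname{Cov}(\hat\Xi v)\|\lesssim s^2+(\|\mathbf Ev\|^2+d's^2)/n_0 .$$

*(ii) If $v'$ is independent of $v$ and $\operatorname{Cov}v'\preceq s'^2I$, then*
$$\operatorname{Var}(v^\top v')\le s^2\|\mathbf Ev'\|^2+s'^2\|\mathbf Ev\|^2+d's^2s'^2 .$$

The mean of $\hat g$ is $\Gamma_H\sum_{j\le H}(A_K^\top)^jh_j$, where $\Gamma_H$ is the sum of the first $H$ terms of $\Gamma$. Lemmas 1 and 3 give
$$\|\mathbf E\hat g-g\|\lesssim\rho^H,\qquad \|\operatorname{Cov}\hat g\|\lesssim\frac1{n_0}+\frac{Hd}{n_0^2}=\tilde O(\sigma^2).\tag{3}$$
The order of operations matters. Multiplying noisy $d$-vectors sample by sample and then averaging gives variance of order $d/n$. Averaging first uses all pairs of samples and reduces this term to $d/n^2$.

**Constructing Hard Instances.** The lower bounds must cover adaptive inputs. Call a family of systems *reducible* if any learner's data can be produced, without knowing the system, from two sources:

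- a random object $X$ whose law does not depend on the learner;
- responses $r_t=v_t\bar b+\omega_t$, where the vector $\bar b$ depends on the system and the $\omega_t$ are fresh standard Gaussian vectors.

Here $t$ runs over all $n$ steps, and each scalar $v_t$ is chosen before $r_t$ is seen. We require $\mathbf E\sum_tv_t^2\le(\beta+1)n$ on $\mathcal C$. The next lemma replaces all the responses by one Gaussian vector.

**Lemma 4.** *Fix a reducible family and $\mathcal E>0$. Given the system, draw $\psi\sim N(\sqrt{\mathcal E}\,\bar b,I)$ independently of $X$. Let $\mathbf P_\pm$ be the laws of $(X,\psi)$ under two priors $\pi_\pm$. For sets $\mathcal C_\pm\subset\mathcal C$, put*
$$\delta=d_{\mathsf{TV}}(\mathbf P_+,\mathbf P_-)+\pi_+(\mathcal C_+^c)+\pi_-(\mathcal C_-^c)+2(\beta+1)n/\mathcal E .$$
*Then the two worst-case error probabilities of any test between $\mathcal C_+$ and $\mathcal C_-$ sum to at least $1-\delta$. If $\pm\phi\ge a$ on $\mathcal C_\pm$, every estimator of $\phi$ has worst-case expected error at least $a(1-\delta)$ on $\mathcal C_+\cup\mathcal C_-$.*

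Except in Theorem 3, we take $\mathcal E=20(\beta+1)n$. We also use the following bound, proved in the appendix:
$$d_{\mathsf{TV}}\big(N(0,\Sigma),N(0,\Sigma')\big)\le\frac{\|\Sigma-\Sigma'\|_F}{2c}\qquad\text{if }\Sigma,\Sigma'\succeq cI.\tag{4}$$

*Proof of Theorem 1.* The upper bound is (3).

For the lower bound, use (1) with $z$ scalar and $F=f\in\mathbb R^m$, where $m=d-1$. Then $g_1=f^\top b$. Split $w^s_t$ into independent $N(0,I/2)$ parts $w'_t$ and $w''_t$. The family is reducible, with $X=(z_t,fz_t+w_t')_t$, $v_t=u_t$ and $\bar b=\sqrt2\,b$. Let $\mathbf z$ list all the $z_t$, so that $\mathbf E\|\mathbf z\|^2\le n$. Given $\mathbf z$, the object $X$ has a sufficient statistic $\psi'\sim N(\sqrt2\|\mathbf z\|f,I)$.

Draw $\theta\sim N(0,aI/m)$ with $a\le1$, and set $f=\theta$ and $b=\pm\theta$. With probability tending to one as $d$ grows, $a/2\le\|\theta\|^2\le2$. The system then lies in $\mathcal C$ and has $\pm g_1\ge a/2$.

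Given $\mathbf z$, the pair $(\psi',\psi)$ is centered Gaussian with covariance at least $I$. The sign affects only its cross-covariance, which is $\pm2a\|\mathbf z\|\sqrt{\mathcal E}\,I/m$. By (4),
$$d_{\mathsf{TV}}(\mathbf P_+,\mathbf P_-)\lesssim an/\sqrt d .$$
So $\delta<1/2$ for some $a\asymp\min\{1,\sqrt d/n\}$.

For the other term, take $b=e_1$ and $f=\pm ae_1$. The distance is now $O(a\sqrt n)$, so $\delta<1/2$ for some $a\asymp n^{-1/2}$. Apply Lemma 4 to both constructions. ∎

Summing (3) over coordinates shows that Proposition 1 is also tight up to logarithms.

### 2.2 Recognizing a Stationary Point

A gradient method also has to know when to stop. In LQR, $g=0$ exactly when $K$ is optimal [2]. Let $\mathfrak R$ be the infimum of the $\varepsilon$ for which some learner distinguishes $g=0$ from $\|g\|\ge\varepsilon$ throughout $\mathcal C$, with probability at least $3/4$.

**Theorem 2.** *We have*
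$$\mathfrak R^2\approx\min\left\{1,\ \frac{1+d/n}{\sqrt{N+n^2/d}}\right\}.$$

For small fixed $\varepsilon$, the sample complexity is thus $\min\{d^{2/3}T^{1/3},d^{3/4}\}$, up to logarithms. The bounds in [1] and in Theorem 1 depend on $N$ and $T$ only through their product. Here resets are a resource of their own.

*Proof of Theorem 2.*

**Upper bound.** We give two tests and use the better one. Primes denote independent copies.

The first statistic is $\hat g^\top\hat g'$, with mean $\|\mathbf E\hat g\|^2$. By (3) and Lemma 3(ii), its variance is $\tilde O(\sigma^2\|\mathbf E\hat g\|^2+d\sigma^4)$. By Chebyshev's inequality, thresholding at $\varepsilon^2/2$ succeeds for some
$$\varepsilon^2=\tilde O(\sqrt d\,\sigma^2)=\tilde O\big((1+d/n)(n^2/d)^{-1/2}\big).$$

The second statistic uses the first block of each trajectory. Stack $\zeta=(x_1,\dots,x_{H+1})$ and $\zeta_-=(x_0,\dots,x_H)$, and let $\mathcal O$ stack $I,A_K,\dots,A_K^H$. Because $x_0=0$, the vector $\zeta$ is the sum of $\mathcal Ow_0$ and an independent vector distributed as $\zeta_-$. Hence the average $\hat W$ of $\zeta\zeta^\top-\zeta_-\zeta_-^\top$ over the $N$ trajectories has mean $\mathcal O\Sigma_W\mathcal O^\top$.

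By Lemma 1, the statistic $\hat h^\top\hat W\hat h'$ has mean $\nu^\top\Sigma_W\nu+O(\rho^H)$. The main term vanishes if $g=0$ and is always at least $\|g\|^2/\kappa^2$. Lemma 3(i), applied to each of the two parts of $\hat W$, gives
$$\|\operatorname{Cov}(\hat W\hat h')\|=\tilde O((1+d/n)/N).$$
Lemma 3(ii) then bounds the variance of the statistic by $\tilde O((1+d/n)^2/N)$. Thresholding at $\varepsilon^2/(2\kappa^2)$ succeeds for some $\varepsilon^2=\tilde O((1+d/n)/\sqrt N)$.

**Lower bound for $n\le c_1d$.** Here $c_1$ is a small constant. Let $m=\lfloor(d-1)/5\rfloor$ and $K=0$. The state consists of $q,z',z''\in\mathbb R^m$, a scalar $v$, and $s\in\mathbb R^{2m}$. Any remaining coordinates are pure noise. With $\Sigma_W=I$, set
$$q_{t+1}=w^q_t,\qquad z'_{t+1}=q_t+w'_t,\qquad z''_{t+1}=w''_t,\qquad v_{t+1}=u_t+w^v_t,$$
$$s_{t+1}=U(\bar z_t+\theta v_t)+w^s_t,\qquad \bar z_t=(z'_t/\sqrt2,\ z''_t).$$
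The matrix $U$ is orthogonal, and $\theta=(\theta',\theta'')\in\mathbb R^{2m}$. The input acts with a delay. It can therefore counteract the disturbance $z'$, which $q$ announces in advance, but not $z''$.

Direct computation gives $A^3=0$, $\|A^2\|\le1$, $\|A\|^2\le1+\|\theta\|^2$ and
$$\Gamma=\operatorname{diag}(I,\ 2I,\ I,\ 1,\ 2I+U\theta\theta^\top U^\top).$$
So the system lies in $\mathcal C$ when $\|\theta\|^2\le2$. Only the term $j=2$ of Lemma 1 is nonzero. It shows that $g$ equals $\theta'/\sqrt2$ on the $q$ coordinates and zero elsewhere.

Draw $U$ from Haar measure, and independently draw
$$\theta\sim N\big(0,\ m^{-1}\operatorname{diag}(aI,(1-a)I)\big).$$
The prior with $a=0$ has $g=0$. A prior with $a\in(0,1]$ has $\|g\|^2\ge a/4$ with probability tending to one. Under both, $\|\theta\|^2\le2$ with probability tending to one.

Let $Z\in\mathbb R^{2m\times n}$ have as columns the $\bar z_t$, $1\le t\le T$, from all trajectories. These columns are independent. The $N$ columns with $t=1$ have covariance $\operatorname{diag}(I/2,I)$, and the others have covariance $I$.

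The family is reducible with $\bar b=U\theta$, where $X$ consists of $UZ$ and all noises except $w^s$. Put $\lambda=\mathcal E/m$. We may write $\psi=U\chi$, where $\chi$ is independent of $U$ and of these noises, and
$$\chi\sim N\big(0,\ \operatorname{diag}((1+\lambda a)I,\ (1+\lambda-\lambda a)I)\big).$$
Since $U$ is Haar distributed, the law of $U[Z,\chi]$ given $(Z,\chi)$ depends only on the Gram matrix of $[Z,\chi]$. It therefore suffices to compare the two laws of $(Z^\top\chi,\|\chi\|^2)$ given $Z$. By Lemma 5 in the appendix, dropping $\|\chi\|^2$ costs $O(\sqrt{n/m}+\lambda)$ in total variation.

Both covariances of $Z^\top\chi$ are at least $Z^\top Z$. The lower half of $Z$ is standard Gaussian, so $Z^\top Z\succeq mI/4$ with probability tending to one. The two covariances differ by $\lambda aZ^\top DZ$, where $D=\operatorname{diag}(I,-I)$.

Every entry of $Z^\top DZ$ has variance at most $4m$. All have mean zero, except for $N$ diagonal entries of mean $-m/2$. Thus
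$$\mathbf E\|Z^\top DZ\|_F^2\le4mn^2+Nm^2/4 .$$
By (4),
$$d_{\mathsf{TV}}(\mathbf P_+,\mathbf P_-)\lesssim\lambda a\sqrt{N+n^2/m}+\sqrt{n/m}+\lambda+o(1).$$
For small $c_1$, we obtain $\delta<1/2$ with $a\asymp\min\{1,(d/n)(N+n^2/d)^{-1/2}\}$. Lemma 4 gives the claim.

**Lower bound for $n>c_1d$.** It suffices to show $\mathfrak R^2\gtrsim\sqrt d/n$. Use (1) with $s$ scalar, $b=1$, $F=\theta^\top$ and $m=d-1$. Compare $\theta=0$ with $\theta$ uniform on $\{\pm\varepsilon/\sqrt m\}^m$.

Subtracting the known inputs reduces the data to a standard Gaussian matrix $Z\in\mathbb R^{n\times m}$ and an observation from $N(Z\theta,I)$. With probability at least $0.9$, $\|Z\|^2\lesssim n$. Given $Z$, the $\chi^2$ divergence of the mixture from the null is
$$\mathbf E\exp(\theta^\top Z^\top Z\tilde\theta)-1\le\exp\big(\varepsilon^4\|Z\|^4/(2m)\big)-1,$$
where $\tilde\theta$ is an independent copy of $\theta$. This is small when $\varepsilon^2$ is a small multiple of $\sqrt d/n$. ∎

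### 2.3 Natural Gradients

The natural gradient differs from $g$ only by the well-conditioned matrix $\Gamma^{-1}$. It is nevertheless much harder to estimate.

Let $\mathfrak M'$ denote the minimax error over the instances in $\mathcal C$ with $\|g\|\le1$. Let $E_k$ be the error of best uniform approximation of $1/x$ on $[1,\kappa]$ by polynomials of degree less than $k$. A classical formula of Chebyshev [22] gives
$$E_0=1,\qquad E_k=\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k-1}\quad(k\ge1).$$

**Theorem 3.** *Let $d\to\infty$ and $n=d^{\alpha+o(1)}$, where $\frac{k}{k+1}<\alpha<\frac{k+1}{k+2}$ for an integer $k\ge0$. Then $\mathfrak M'(\nu_1)\to E_k$.*

So the condition number of the Gramian sets the exponent of the dimension. Roughly speaking, a small error $\varepsilon$ requires $1-\alpha$ to be of order $1/(\sqrt\kappa\log(1/\varepsilon))$.

*Proof of Theorem 3.* Constants here may also depend on $k$ and on the fixed choices made below.

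**Upper bound.** For $k=0$, output zero. Otherwise let $\sum_{j<k}c_jx^j$ be the best approximating polynomial. Let $\hat\Gamma_1,\hat\Gamma_2,\dots$ be averages of $x_Hx_H^\top$ over fresh passive groups, and put
$$\hat\nu=\sum_{j<k}c_j\hat\Gamma_j\cdots\hat\Gamma_1\hat g .$$
Its bias has norm at most $E_k+o(1)$. By (3) and repeated use of Lemma 3(i), the covariance of the $j$th term has norm $\tilde O(d^{j+1}/n^{j+2})$. This tends to zero because $\alpha>k/(k+1)$.

**Hard instances.** Lemma 6 in the appendix gives a symmetric tridiagonal matrix $G$, indexed by $0,\dots,k$, with spectrum in $[1,\kappa]$ and $(G^{-1})_{0k}=E_k$. Move it slightly toward $\frac{1+\kappa}2I$, so that its spectrum lies in $(1,\kappa)$. Fix $\gamma\in(0,1)$, let $\ell=k+1$, and define
$$V=\begin{bmatrix}G&\gamma e_k\\ \gamma e_k^\top&1+\gamma^2(G^{-1})_{kk}\end{bmatrix},\qquad\Lambda=V^{-1}-I .$$
The matrix $V$ is tridiagonal and positive definite. Its last Schur complement is $1$, so $\Lambda_{\ell\ell}=0$.

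Let $m=\lfloor(d-1)/\ell\rfloor$, and again pad the state with noise. For $\theta_1,\dots,\theta_\ell\in\mathbb R^m$, put
$$\Theta=\operatorname{diag}(1,\theta_1,\dots,\theta_\ell)\in\mathbb R^{(1+\ell m)\times(1+\ell)},\qquad\Omega_\theta=I+\Theta\Lambda\Theta^\top .$$
When $\Omega_\theta\succ0$, let $(z,\tilde s)\sim N(0,\Omega_\theta^{-1})$, where $\tilde s$ comprises the last $m$ coordinates. The last diagonal block of $\Omega_\theta$ is $I$. Hence $\tilde s$ given $z$ has law $N(Fz,I)$ for some $F$. Use system (1) with this $F$, with $\Sigma_z=\operatorname{Cov}z$ and $\Sigma_s=2I$, and with $b=\pm\theta_\ell$.

Suppose first that all $\theta_j$ are unit vectors. Then $\Omega_\theta^{-1}=I+\Theta(V-I)\Theta^\top$. The matrix $\Sigma_z$ has the eigenvalues of $G$, and its other eigenvalues equal one. From (2),
$$\|F\|\le\gamma,\qquad\|F\Sigma_zF^\top\|\le\gamma^2,\qquad\|g\|=\gamma,\qquad\nu_1=\pm\gamma(G^{-1})_{0k}.$$
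Changing the lengths of the $\theta_j$ only rescales $b$ and the rows and columns of the fixed matrix $\Lambda$. Fix any $a<\gamma(G^{-1})_{0k}$. By continuity there is $\tau>0$, independent of $d$, such that on
$$\mathcal A=\{\theta:\ |\|\theta_j\|-1|\le\tau\text{ for all }j\}$$
the system is well defined, lies in $\mathcal C$, and has $\|g\|\le1$ and $\pm\nu_1\ge a$.

This family is reducible, with $X$ a sample of $n$ copies of $(z,\tilde s)$ and $\bar b=b$. Indeed, we can set $s_{t+1}=\tilde s_t+r_t$, using fresh standard noise for $\tilde s_0$. Write $X=[\xi_0,Y_1,\dots,Y_\ell]$, with $\xi_0\in\mathbb R^n$ and $Y_j\in\mathbb R^{n\times m}$.

**The prior.** We choose the prior so that $\theta$ is nearly Gaussian given $Y$. Under a reference law $\mathbf Q_0$, let $X$ be standard Gaussian, and let the $\theta_j\sim N(0,I/m)$ be independent of it and of each other. Put $\xi_j=Y_j\theta_j$ and $\xi=(\xi_0,\dots,\xi_\ell)$. Define the possibly infinite measure
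$$d\mathbf Q=\exp\big(-\tfrac12\xi^\top(\Lambda\otimes I_n)\xi\big)\,d\mathbf Q_0 .$$
Its restriction to $\mathcal A$ is finite; let $\mathbf Q_{\mathcal A}$ be the normalized restriction. Under $\mathbf Q_{\mathcal A}$, the rows of $X$ given $\theta$ are i.i.d. $N(0,\Omega_\theta^{-1})$. We take the $\theta$-marginal of $\mathbf Q_{\mathcal A}$ as the prior, for both signs.

Let $\Delta_j=m(Y_jY_j^\top)^{-1}-I$ and $\Delta=\operatorname{diag}(0,\Delta_1,\dots,\Delta_\ell)$. For a large constant $c_2$, define
$$\mathcal B=\{Y:\|\Delta\|\le c_2\sqrt{n/m}\}.$$
Given $\theta\in\mathcal A$, the matrix $Y_jY_j^\top$ is the Gram matrix of an $n\times(m-1)$ standard Gaussian matrix plus a rank-one term. That term has norm $O(n)$ with probability tending to one. Hence $\mathbf Q_{\mathcal A}(\mathcal B)\to1$.

Under $\mathbf Q_0$, given $Y$, the vector $\xi$ is centered Gaussian with precision $I+\Delta$. Moreover $\theta_j=Y_j^\dagger\xi_j+\theta_j^\perp$, where $\theta_j^\perp$ is an independent $N(0,I/m)$ vector on the kernel of $Y_j$. The tilt changes only the precision of $\xi$, which becomes $\mathbf V^{-1}+\Delta$ with $\mathbf V=V\otimes I_n$. On $\mathcal B$, for large $d$, this matrix has eigenvalues bounded above and away from zero. So the normalized restriction $\mathbf Q_{\mathcal B}$ exists.

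Under $\mathbf Q_{\mathcal B}$, we have $\mathbf E\|Y_j^\dagger\xi_j\|^2\lesssim n/m\to0$, and $\|\theta_j^\perp\|\to1$ in probability. Hence $\mathbf Q_{\mathcal B}(\mathcal A)\to1$. The two normalized measures agree after conditioning on $\mathcal A\cap\mathcal B$. Therefore $d_{\mathsf{TV}}(\mathbf Q_{\mathcal A},\mathbf Q_{\mathcal B})\to0$, and we may compare the signs under $\mathbf Q_{\mathcal B}$.

**Comparing the signs.** Given $Y\in\mathcal B$, the covariance of $\xi$ is
$$\mathbf C=\sum_{i\ge0}(-\mathbf V\Delta)^i\mathbf V .$$
Here $\mathbf V$ is block tridiagonal and $\Delta$ is block diagonal. So the $(\ell,0)$ block of the $i$th term vanishes for $i<k$. It follows that $\|\mathbf C_{\ell0}\|\lesssim(n/m)^{k/2}$.

Take $\mathcal E=n\log d$. Given $Y$, the pair $(\psi,\xi_0)$ is centered Gaussian. The sign affects only its cross-covariance $\pm\sqrt{\mathcal E}\,Y_\ell^\dagger\mathbf C_{\ell0}$, whose squared Frobenius norm is
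$$O\big(n\cdot(\mathcal E/m)(n/m)^k\big)=O\big(n^{k+2}d^{-k-1}\log d\big)\to0 .$$
The diagonal blocks of the covariance are bounded below by a positive constant, so the whole covariance is too. The law of $Y$ does not depend on the sign. By (4), $\delta\to0$, and Lemma 4 gives $\liminf\mathfrak M'(\nu_1)\ge a$. Our choices allow $a$ to be arbitrarily close to $E_k$. ∎

**Consequences of Theorem 3.** By (2), the same instances show that the first entry of the optimal gain cannot be estimated consistently for any $\alpha<1$. For $1/2<\alpha<1$, partial derivatives are thus estimable while entries of the natural gradient and of the optimal gain are not.

The theorem needs $\Sigma_W$ to be unknown. If it is known, average $\Sigma_W^{-1}x_1[x_1^\top,\dots,x_{H+1}^\top]$ over the trajectories and multiply by $\hat h$. By Lemmas 1 and 3, this estimates each entry of $\nu$ with mean squared error $\tilde O((1+d/n)/N)$.

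## 3 Extension to Output Feedback

We now show that partial derivatives suffice to learn a controller. Suppose the full state is logged during the experiments, but the deployed controller sees only $y_t=Cx_t$, where $C=[I_p\ \ 0]$. The number of sensors $p$ is fixed, and constants may depend on it. We restrict $\mathcal C$ to gains $K$ that use only $y$.

Let $J^y_\star$ be the infimum of $J$ over stabilizing, causal, linear time-invariant controllers from $y$ to $u$, of any order. Let $\mathfrak E$ be the infimum of the $\varepsilon$ for which some learner, on every instance, returns such a controller of cost at most $J_\star^y+\varepsilon$ with probability at least $3/4$.

**Theorem 4.** *We have $\mathfrak E\approx\min\{1,\ 1/n+d/n^2\}$.*

This error is additive, while the cost itself is of order $d$.

*Proof of Theorem 4.*

**A quadratic problem.** We use the Youla parametrization, in the form used in [23]. Let $x^\circ$ and $y^\circ$ be the state and output that the same noise would produce under $u=Kx$. Writing $u=Kx+\eta$ gives $x=x^\circ+\mu*\eta$, where $*$ is convolution. Under any admissible controller we can therefore write
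$$\eta_t=\sum_{i\ge0}M_i^\top y^\circ_{t-i},\qquad M_i\in\mathbb R^p .$$
Since $x^\circ_{t+1}-A_Kx^\circ_t=w_t$, the covariance of $(y_1^\circ,\dots,y_t^\circ)$ and the spectral density of $y^\circ$ are both at least $I/(1+L)^2$. In particular, $M\in\ell^2$ for a stabilizing controller.

Let $R_k$ be the stationary covariance of $y^\circ_{t+k}$ and $y^\circ_t$. Expanding the cost gives
$$J=J(K)+2\langle\mathbf g,M\rangle+\langle M,\mathcal HM\rangle,\tag{5}$$
where
$$\mathbf g_i=C\sum_{j\ge0}\Gamma(A_K^\top)^{i+j}h_j,\qquad\mathcal H_{ii'}=\sum_{k\in\mathbb Z}\varphi_kR_{i'-i+k},\qquad\varphi_k=\mathbf 1_{k=0}+\sum_{j\ge0}h_j^\top\mu_{j+|k|}.$$
The $\mathbf g_i$ are partial derivatives with respect to gains on delayed outputs.

If $\tilde\mu$ is the Fourier transform of $\mu$, then that of $\varphi$ is
$$\|\tilde\mu\|^2+|1+K\tilde\mu|^2\ge1/(1+L^2).$$
The Toeplitz operator $\mathcal H$ has as its symbol this function times the spectral density of $y^\circ$. Its spectrum therefore lies between two positive constants. Also, $\mathbf g_i$ decays geometrically in $i$, and $\mathcal H_{ii'}$ in $|i-i'|$, uniformly over the class.

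Let $M^\star=-\mathcal H^{-1}\mathbf g$ be the minimizer of (5). A controller with parameter $M$ has excess cost $O(\|M-M^\star\|^2)$. To see that $M^\star$ decays, let $D_a=\operatorname{diag}(e^{ai}I_p)$. For a small constant $a>0$, the operator $D_a\mathcal HD_a^{-1}$ is close enough to $\mathcal H$ to have a bounded inverse, and $\|D_a\mathbf g\|\lesssim1$. Hence $\|M_i^\star\|\lesssim e^{-ai}$. For $c_0$ large, the minimizer over sequences supported on $0,\dots,H$ is thus within $O(1/n)$ of $M^\star$.

**Upper bound.** Let $\mathsf S$ shift a stacked vector down by one block. For $0\le i,k\le H$, define
$$\hat{\mathbf g}_i=C\hat\Xi\,\mathsf S^i\hat h,\qquad\hat\varphi_{\pm k}=\mathbf 1_{k=0}+(\mathsf S^k\hat h)^\top\hat\mu',$$
where $\hat\mu'$ comes from a fresh impulse group. Estimate $R_{\pm k}$ by the corresponding entries of $\hat\Xi$, and $C\mu_k$ by $C\hat\mu_k$. Set all estimates at larger lags to zero.

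There are $O(H)$ scalar estimates. Each has bias $O(\rho^H)$ and, by Lemma 3, variance $\tilde O(\sigma^2)$. With probability at least $0.9$, all errors are $\tilde O(\sigma)$.

We may assume that $\sigma$ is below a suitable negative power of $\log(nd)$. Otherwise we return $K$, whose excess cost is $O(1)$. Form $\hat{\mathcal H}$ on the indices $0,\dots,H$ from the estimates. Then $\hat M=-\hat{\mathcal H}^{-1}\hat{\mathbf g}$ is within $\tilde O(\sigma)$ of $M^\star$. Return the controller
$$u=Kx+\eta,\qquad\eta=\hat M^\top*(y-C\hat\mu*\eta),$$
with $\hat\mu_0$ set to zero. It uses only $y$.

On the true system, this controller satisfies $\eta=\hat M^\top*y^\circ+e*\eta$, where $e=\hat M^\top*C(\mu-\hat\mu)$. The $\ell^1$ norm of $e$ is $\tilde O(\sigma)\le1/2$. By the small-gain theorem the loop is stable, and its parameter $(1-e)^{-1}*\hat M$ is within $\tilde O(\sigma)$ of $M^\star$. Its excess cost is $\tilde O(\sigma^2)$.

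**Lower bound.** Use the instances of Theorem 1. By (2), the optimal state feedback is $u=k_\star z$ with $k_\star=-g_1/(1+\|b\|^2)$. This is an output feedback.

Let $\hat k$ be the direct gain from $z_t$ to $u_t$ in the returned controller. Since $z_t$ is independent of $s_t$ and of the past, the excess cost is at least $(\hat k-k_\star)^2$. On the sets $\mathcal C_\pm$, the gain $k_\star$ has opposite signs and magnitude $\gtrsim a$. An excess cost below a small multiple of $a^2$ would therefore give a test that is correct with probability $3/4$. This contradicts Lemma 4, since $\delta<1/2$. The two choices of $a$ in Theorem 1 give the two terms. ∎

## 4 Discussion

The policy gradient of a well-conditioned linear system can be estimated long before the system can be identified. About $\sqrt d$ samples give any fixed number of partial derivatives, and with them the best controller for a fixed set of sensors. Certifying full-state optimality costs more, and its exponent depends on how often the system is reset. Preconditioning by the Gramian, which speeds up optimization with exact gradients [2], gives up most of the statistical advantage.

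These results complement [1]. The conditioning effects found there are hidden in our constants, which we have not optimized. Our upper bounds need trajectories of logarithmic length, and Theorems 1, 2 and 4 are tight only up to logarithms. We have not treated a growing number of inputs, or the thresholds $\alpha=k/(k+1)$ in Theorem 3.

## A Auxiliary Lemmas

### Proofs for the Estimator

*Proof of Lemma 2.* At every time the state has covariance at most $\kappa I$ and mean of norm at most $L^2/(1-\rho)$. Hence $\mathbf Eu_t^2\le\beta$ and $\mathbf E\|x_t\|^2\lesssim d$.

Condition on the earlier records, and let $x$ be the initial state of the next block. Its record starts from $x_H\sim N(A_K^Hx,\Gamma_H)$ rather than $N(0,\Gamma_H)$, and then evolves by the same rule. Since $\Gamma_H\succeq I$, the conditional KL divergence is at most $\frac12\|A_K^Hx\|^2$. By the chain rule, the total divergence is $O(nd\rho^{2H})$. Apply Pinsker's inequality. ∎

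*Proof of Lemma 3.* For a unit vector $e$ and a fixed $v$, the Gaussian fourth-moment formula gives
$$\operatorname{Var}\big((e^\top\xi)(\zeta^\top v)\big)\le2\operatorname{Var}(e^\top\xi)\operatorname{Var}(\zeta^\top v)\lesssim\|v\|^2 .$$
Also $\|\mathbf E\hat\Xi\|\lesssim1$. The law of total variance gives $\operatorname{Var}(e^\top\hat\Xi v)\lesssim s^2+\mathbf E\|v\|^2/n_0$, which proves (i). Part (ii) follows from
$$\operatorname{Var}(v^\top v')=(\mathbf Ev')^\top(\operatorname{Cov}v)\mathbf Ev'+(\mathbf Ev)^\top(\operatorname{Cov}v')\mathbf Ev+\operatorname{tr}(\operatorname{Cov}v\operatorname{Cov}v').\qquad∎$$

### Tools for the Lower Bounds

*Proof of Lemma 4.* We simulate the responses from $\psi$ by repeating the standard device of splitting a Gaussian observation in two. Given a query $v$ with $v^2<\mathcal E$, put $c=v/\sqrt{\mathcal E}$ and $s=\sqrt{1-c^2}$. Draw $\zeta\sim N(0,I)$, output $c\psi+s\zeta$, and keep $s\psi-c\zeta$.

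Given the system and the past, these two vectors are independent, with laws $N(v\bar b,I)$ and $N(\sqrt{\mathcal E-v^2}\,\bar b,I)$. By induction, the simulation is exact until the total squared query reaches $\mathcal E$. If that happens, continue with true responses. By Markov's inequality, it happens with probability at most $(\beta+1)n/\mathcal E$ for a system in $\mathcal C$.

Now couple $(X,\psi)$ optimally under the two priors, and use the same auxiliary randomness in both runs. With probability at least $1-\delta$, the two systems lie in $\mathcal C_+$ and $\mathcal C_-$ and the learner gives the same output on both. On this event a test errs on one of them, and the two estimation errors sum to at least $2a$. Take expectations. ∎

*Proof of (4).* The two KL divergences sum to
$$\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big]\le\frac{\|\Sigma-\Sigma'\|_F^2}{2c^2}.$$
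Apply Pinsker's inequality. ∎

**Lemma 5.** *Fix $Z\in\mathbb R^{2m\times n}$ with $n\le m/2$. Let $\chi\sim N(0,\operatorname{diag}(a_1I_m,a_2I_m))$, where $a_1,a_2\in[1,1+\lambda]$ and $\lambda\le1$. Then the law of $(Z^\top\chi,\|\chi\|^2)$ is within $O(\sqrt{n/m}+\lambda)$, in total variation, of a product law. Its first factor is the law of $Z^\top\chi$, and its second depends only on $m$, $n$ and $\bar a=(a_1+a_2)/2$.*

*Proof of Lemma 5.* Choose $n$-dimensional subspaces of $\mathbb R^m$ containing the upper and the lower halves of the columns of $Z$. Let $\chi_0$ be the projection of $\chi$ onto their direct sum. Then $Z^\top\chi=Z^\top\chi_0$, and
$$\|\chi\|^2=\|\chi_0\|^2+a_1W_1+a_2W_2 .$$
Here $W_1,W_2$ are chi-square variables with $r=m-n$ degrees of freedom, independent of each other and of $\chi_0$.

The sum $W=W_1+W_2$ is independent of $(W_1-W_2)/W$, whose second moment is $1/(r+1)$. Therefore
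$$\|\chi\|^2/\bar a=2n+\tau+(1+\epsilon)W,\qquad\tau=\frac{\|\chi_0\|^2}{\bar a}-2n,\qquad\epsilon=\frac{a_1-a_2}{2\bar a}\cdot\frac{W_1-W_2}{W},$$
with $W$ independent of $(\chi_0,\epsilon)$. We have $\mathbf E|\tau|\lesssim\sqrt n$, $|\epsilon|\le1/2$ and $\mathbf E|\epsilon|\le\lambda/\sqrt r$.

Condition on $(\chi_0,\epsilon)$. The density of $(1+\epsilon)W$ is unimodal with maximum $O(r^{-1/2})$. Removing the shift $\tau$ thus costs $O(|\tau|/\sqrt r)$ in total variation. The KL divergence of $(1+\epsilon)W$ from $W$ is $r(\epsilon-\log(1+\epsilon))\le r\epsilon^2$. Removing the scaling thus costs at most $\sqrt r|\epsilon|$. Averaging proves the claim, with second factor the law of $\bar a(2n+W)$. ∎

**Lemma 6.** *There is a symmetric tridiagonal matrix $G$, indexed by $0,\dots,k$, with spectrum in $[1,\kappa]$ and $(G^{-1})_{0k}=E_k$.*

*Proof of Lemma 6.* For $k=0$, take $G=1$. Otherwise, by the alternation theorem [22], the error of the best approximation equals $\pm E_k$, with alternating signs, at points $t_0<\dots<t_k$ of $[1,\kappa]$.

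Take weights $c_i$ proportional to $1/\prod_{j\ne i}(t_i-t_j)$, with $\sum_i|c_i|=1$. They alternate in sign and annihilate polynomials of degree less than $k$. Hence $|\sum_ic_i/t_i|=E_k$.

Let $D=\operatorname{diag}(t_i)$, and define unit vectors by $v_i=|c_i|^{1/2}$ and $v_i'=\operatorname{sign}(c_i)v_i$. Apply Gram–Schmidt to $v,Dv,\dots,D^kv$. In the resulting basis $D$ is a tridiagonal matrix $G$, and the first basis vector is $v$. Since $v'$ is orthogonal to $D^jv$ for all $j<k$, the last basis vector is $\pm v'$. Choosing its sign gives $(G^{-1})_{0k}=|v^\top D^{-1}v'|=E_k$. ∎
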